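# The Integrality Gap of the S,T-formulation for the 2-class Single-group Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two classes of points in $\mathbb R^d$, the 2-class single-group classification problem asks for a largest linearly separable subset. Its pure binary formulation has one $S,T$-inequality for each inseparable pair of subsets. We prove that the integrality gap of this formulation, over all instances and all nonnegative weights, is exactly $2(d+1)/(d+2)$ for every $d\ge1$. For unit weights and at least $d+1$ points in general position, we determine the largest possible linear programming bound for each value of the optimum. When the gap is measured on the discarded points instead, we show that it equals $3/2$ on the line and $2$ in the plane, and lies between $(d+2)/2$ and $d$ for $d\geq3$.

*Keywords:* classification, integrality gap, polyhedral combinatorics

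## 1 Introduction

A linear classifier usually fits a labeled sample only after some points have been discarded. In this work we ask how accurately linear programming estimates the number of points that can be kept.

An *instance* $\mathcal I$ consists of points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$, with $d\ge1$, and a partition of $[m]=\{1,\dots,m\}$ into classes $B$ and $R$. A set $F\subseteq[m]$ is *separable* if the points indexed by $F\cap B$ and by $F\cap R$ have disjoint convex hulls. The *2-class single-group classification problem* asks for a separable set of maximum size $\alpha$. The other $m-\alpha$ points are the *outliers*.

Corrêa, Blaum, Marenco, Koch, and Mydlarz [8], building on [9], formulate this problem with one binary variable per point and the so-called $S,T$-inequalities. They use these inequalities as cutting planes and generalize them to the $\mathcal N$-inequalities. Constraints of the same kind appear for maximum feasible subsystems [4] and for halfspace depth [5]. As far as we know, the following question has not been considered: *how far from the optimum can the bound be once all the $S,T$-inequalities have been added?*

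The best estimates we know come from the literature on data depth. In general position, a greedy argument finds at least $(m-\alpha)/(d+1)$ disjoint inseparable sets [1, proof of Lemma 2.2]. This bounds the gap by $2-1/(d+1)$, and the gap for the number of outliers by $d+1$. For $d=1$, results of Birch and Reay give $\min\{m-\alpha,\lfloor m/3\rfloor\}$ disjoint inseparable sets (see [11, Theorem 2.7]), which essentially settles that case.

We show that the gap is exactly $2-2/(d+2)$ in every dimension. The proof compares two counts of minimal inseparable sets. The Generalized Lower Bound Theorem for polytopes shows that there are many of them, as in the work of Welzl [16] and Wagner [15]. A form of Clarkson's bound on local minima of arrangements [6] shows that no point belongs to too many. The new observation is that the quotient of these counts gives a sharp bound on the linear relaxation. For the number of outliers, we determine the gap when $d\le2$ and obtain only upper and lower bounds when $d\geq3$.

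Section 2 states the results and describes the extremal instances. Section 3 treats points in general position, and Section 4 extends the bound on the gap to all weighted instances. Section 5 deals with the outliers, and Section 6 closes with an open question.

## 2 Formulation and main results

Let $z_i$ indicate whether $\mathbf x_i$ is kept, and let $P_{\mathcal I}$ be the convex hull of the incidence vectors of separable sets. For $S\subseteq B$ and $T\subseteq R$ with $S\cup T$ inseparable, the *$S,T$-inequality* is

$$\sum_{i\in S\cup T}z_i\le |S|+|T|-1. \tag{1}$$

Let $Q_{\mathcal I}$ be the set of points of $[0,1]^m$ satisfying all the inequalities (1). For $w\in\mathbb R^m_+$, we denote by $\alpha(w)$ and $\alpha^*(w)$ the maxima of $w^\top z$ over $P_{\mathcal I}$ and $Q_{\mathcal I}$, respectively. We omit $w$ when all weights are $1$. The points are in *general position* if no $d+1$ of them lie on a hyperplane.

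**Theorem 2.1** *Every instance with at least $d+1$ points in general position in $\mathbb R^d$ satisfies*

$$\alpha^*\le\frac{d+1}{d+2}\,(2\alpha-d). \tag{2}$$

*For every $d\ge1$ and every integer value $\alpha\ge d+1$, some such instance attains equality.*

**Theorem 2.2** *For every instance in $\mathbb R^d$ and every $w\ge0$,*

$$\alpha^*(w)\le\frac{2(d+1)}{d+2}\,\alpha(w).$$

*The constant is best possible for every $d\ge1$, even for unit weights and points in general position.*

For the outliers, put $\tau(w)=\sum_iw_i-\alpha(w)$ and $\tau^*(w)=\sum_iw_i-\alpha^*(w)$. Let $\gamma_d$ be the least constant such that $\tau(w)\le\gamma_d\,\tau^*(w)$ for all instances in $\mathbb R^d$ and all $w\ge0$.

**Theorem 2.3** *For every $d\geq1$,*

$$\frac{d+2}{2}\le\gamma_d\le\max\Big\{d,\frac{d+2}{2}\Big\}.$$

*In particular, $\gamma_1=3/2$ and $\gamma_2=2$. Moreover, $\gamma_d\le(1-c)(d+2)$ for an absolute constant $c>0$.*

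### 2.1 Extremal instances

One family gives all three lower bounds, and it also shows that the $\mathcal N$-inequalities of [8] are extremal. We need only the following case of their definition. Suppose that at least $\nu\geq1$ points must be removed from $S\cup T$ to make it separable, and that every point of $S\cup T$ belongs to such a removal set of size $\nu$. The $\mathcal N$-inequality is then $\sum_{i\in S\cup T}(1-z_i)\ge\nu$.

**Proposition 2.4** *Let $\nu\ge1$ and $m=2\nu+d$. Take $\mathbf x_i=(i,i^2,\dots,i^d)$, with the odd indices in $B$ and the even ones in $R$. Then $\alpha=\nu+d$ and $\alpha^*\ge\frac{d+1}{d+2}m$. Furthermore, $\sum_iz_i\le\nu+d$ is a facet-inducing $\mathcal N$-inequality.*

**Proof.** Affine functions of $\mathbf x_i$ are polynomials in $i$ of degree at most $d$. Hence the points are in general position, and a set is separable if and only if its class changes at most $d$ times when it is read in increasing order. Inseparable sets therefore have at least $d+2$ elements, so the constant vector $\frac{d+1}{d+2}$ lies in $Q_{\mathcal I}$.

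The set $[m]$ has $2\nu+d-1$ changes, and each removal destroys at most two. Thus at least $\nu$ removals are needed. Removing $\nu$ indices, no two of them cyclically consecutive, destroys at least $2\nu-1$ changes and so suffices. For every $i$, this applies to both

$$\{i,i+2,\dots,i+2\nu-2\}\pmod m$$

and the set obtained from it by replacing $i$ with $i-1$. Hence $\alpha=\nu+d$, and the stated inequality is an $\mathcal N$-inequality. These two sets also show that any equation valid on its face has equal coefficients at $i$ and $i-1$. Since $P_{\mathcal I}$ is full-dimensional, the face is a facet. $\square$

These instances have $m=2\alpha-d$, so they attain the right-hand side of (2). Letting $\nu\to\infty$ gives the lower bounds in Theorems 2.2 and 2.3.

### 2.2 Systems of vectors

We prove the upper bounds in homogeneous form. Put $D=d+1$. A *system* is a family $V=(v_1,\dots,v_m)$ of nonzero vectors in $\mathbb R^D$. A set $F\subseteq[m]$ is *separable* if some $u$ is positive on $F$, meaning that $\langle u,v_i\rangle>0$ for all $i\in F$. By Gordan's theorem, $F$ is inseparable exactly when its vectors have a nontrivial nonnegative linear dependence. An instance becomes a system with the same separable sets by taking $v_i=(\mathbf x_i,1)$ for $i\in B$ and $v_i=-(\mathbf x_i,1)$ for $i\in R$.

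A *circuit* is a minimal inseparable set. In the variables $y_i=1-z_i\in[0,1]$, the relaxation is defined by

$$\sum_{i\in C}y_i\ge1\qquad\text{for every circuit }C. \tag{3}$$

Thus $\alpha,\alpha^*,\tau,\tau^*$ are defined for all systems.

A system is *generic* if $m\ge D$ and any $D$ of its vectors are linearly independent. This holds for the instances of Theorem 2.1. In a generic system, every circuit has exactly $D+1$ elements by Carathéodory's theorem. Its linear dependence is unique up to scaling and can be chosen with all coefficients positive.

## 3 Points in general position

Throughout this section $V$ is generic. Take $u\ne0$ orthogonal to $d$ of the vectors. One of $\pm u$ is positive on at least half of the others, and a small perturbation makes it positive on those $d$ vectors as well. Hence

$$e:=2\alpha-m-d\ge0 .$$

### 3.1 Counting circuits

Consider a simple $q$-dimensional polytope with $n_j$ faces of codimension $j$. Its $h$-vector is defined by

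$$\sum_{j=0}^q h_jt^j=\sum_{j=0}^q n_j\,t^j(1-t)^{q-j},$$

so it has $\sum_jh_j$ vertices. The Dehn–Sommerville relations state that $h_j=h_{q-j}$. The Generalized Lower Bound Theorem [14] states that $h_0\le h_1\le\dots\le h_{\lfloor q/2\rfloor}$ (see [17, Chapter 8]). The next lemma is an exact form of Wagner's lower bound on simplicial depth [15].

**Lemma 3.1** *If $\alpha<m$, then the number $f$ of circuits satisfies*

$$f\ge\frac{m+De}{D+1}\binom{\alpha-e}{D}.$$

**Proof.** Let

$$\Pi=\Big\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_iv_i=0,\ \sum_i\lambda_i=1\Big\}.$$

This polytope is nonempty, and each of its points has at least $D+1$ positive coordinates. Hence the $D+1$ equations are independent and all basic feasible solutions are nondegenerate. It follows that $\Pi$ is simple of dimension $q=m-D-1$ and that its vertices correspond to the circuits. Its faces of codimension $j$ correspond to the $j$-sets $J$ for which $[m]\setminus J$ is inseparable.

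Put $k=m-\alpha-1$, so that $q=2k+e$. For $j\le k$, every $j$-set has an inseparable complement, and so $n_j=\binom mj$. Modulo $t^{k+1}$ we obtain

$$\sum_jh_jt^j\equiv(1-t)^q\Big(1+\frac t{1-t}\Big)^m=(1-t)^{-D-1}.$$

Thus $h_j=\binom{D+j}{D}$ for $j\le k$. By symmetry and unimodality, each of the $e+1$ entries $h_k,\dots,h_{q-k}$ is at least $h_k$. Therefore

$$f\ge2\sum_{j<k}\binom{D+j}{D}+(e+1)\binom{D+k}{D}=\Big(\frac{2k}{D+1}+e+1\Big)\binom{D+k}{D}.$$

The claim follows from $m=2k+e+D+1$ and $D+k=\alpha-e$. $\square$

The second count is a form of Clarkson's bound [6]. We give a linear independence proof in the spirit of Alon and Kalai [3].

**Lemma 3.2** *Every index belongs to at most $\Delta:=\binom{\alpha}{D}$ circuits.*

**Proof.** Fix an index $j$, and let $\mathcal J$ be the family of $D$-sets $J$ such that $J\cup\{j\}$ is a circuit. Choose $b_1,\dots,b_m>0$ generically, so that no $D+1$ of the hyperplanes $\langle u,v_i\rangle=b_i$ have a common point. For $J\in\mathcal J$, let $u_J$ be the intersection point of the hyperplanes indexed by $J$. These points are distinct. Define

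$$L_J=\{i:\langle u_J,v_i\rangle>b_i\},\qquad p_J(u)=\prod_{i\in L_J}\big(\langle u,v_i\rangle-b_i\big).$$

Then $p_J(u_J)\ne0$. Since $u_J$ is positive on the disjoint union $J\cup L_J$, we have $\deg p_J\le\alpha-D$.

Suppose that $K\in\mathcal J\setminus\{J\}$ and $p_J(u_K)\ne0$. Then $K\cap L_J=\emptyset$, so $\langle u_J,v_i\rangle\le b_i$ for all $i\in K$. One of these inequalities is strict, because $u_J\ne u_K$. Writing $-v_j=\sum_{i\in K}\mu_iv_i$ with all $\mu_i>0$, we get

$$\langle u_J,-v_j\rangle<\sum_{i\in K}\mu_ib_i=\langle u_K,-v_j\rangle .$$

If $\mathcal J$ is ordered by the value of $\langle u_J,-v_j\rangle$, the matrix $(p_J(u_K))$ is therefore triangular with nonzero diagonal. So the $p_J$ are linearly independent. They lie in the space of polynomials of degree at most $\alpha-D$ in $D$ variables, whose dimension is $\binom\alpha D$. $\square$

### 3.2 Comparing the two counts

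**Lemma 3.3** *If $\alpha<m$, then $\displaystyle\frac f\Delta\ge\frac{m-De}{D+1}$.*

**Proof.** This is trivial if $m\le De$, and it follows from Lemma 3.1 if $e=0$. Assume that $e\ge1$ and $m>De$. By Lemma 3.1, it suffices to prove

$$\binom\alpha D\Big/\binom{\alpha-e}D\le\frac{m+De}{m-De}. \tag{4}$$

The function $\varphi(t)=\log\frac{t+e}{t-e}$ is convex for $t>e$. Let $c_i=2i-D-1$ for $i\in[D]$. These numbers are symmetric about $0$, and $m-e|c_i|\ge m-e(D-1)>e$. Since $2(\alpha-D+i)=m+c_i+e$, the logarithm of the left-hand side of (4) equals $\sum_i\varphi(m+c_i)$. Pairing $c_i$ with $-c_i$ and using convexity, we obtain

$$\sum_{i=1}^D\varphi(m+c_i)\le\sum_{i=1}^D\varphi(m+ec_i)=\log\prod_{i=1}^D\frac{m+e(2i-D)}{m+e(2i-2-D)} .$$

The product telescopes to the right-hand side of (4). $\square$

**Proof of Theorem 2.1.** We prove (2) for every generic system. If $\alpha=m$, then (2) is equivalent to $m\ge d+1$. Otherwise, let $z$ be a point of the relaxation and put $y=\mathbf 1-z$. Adding all the inequalities (3) and applying Lemma 3.2 gives $f\le\Delta\sum_iy_i$. By Lemma 3.3,

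$$\sum_iz_i\le m-\frac{m-De}{D+1}=\frac{D(m+e)}{D+1}=\frac{d+1}{d+2}(2\alpha-d).$$

Proposition 2.4 supplies the instances attaining equality. $\square$

Up to a lower-order term, this bound can be certified by disjoint circuits. We state this geometrically, using that $\tau=m-\alpha$ is the Tukey depth of the origin and that circuits are the simplices containing it.

**Corollary 3.4** *Fix $D\ge2$. If the origin has Tukey depth $\tau$ in a generic system of $m$ points of $\mathbb R^D$, then it lies in at least*

$$\frac{m-D(m-2\tau)}{D+1}-o(m)$$

*vertex-disjoint simplices spanned by these points, as $m\to\infty$.*

**Proof.** We may assume $\tau>0$. We use the Pippenger–Spencer theorem in the form given by Kahn [12]. It states that a hypergraph with bounded edge size, degrees at most $\Delta$, and $o(\Delta)$ edges through each pair of vertices is a union of $(1+o(1))\Delta$ matchings. For the circuits we have $\Delta=\Omega(m^D)$, while each pair lies in $O(m^{D-1})$ of them. Some matching therefore has at least $(1-o(1))f/\Delta$ circuits. Now apply Lemma 3.3 with $e\le m-2\tau$. $\square$

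For $\tau=(1/2-o(1))m$, these simplices use almost all the points. The greedy bound guarantees only about $m/(2D)$ simplices in this case.

## 4 Degenerate and weighted instances

A perturbation can make new sets separable and thereby increase $\alpha$. We control this increase by replicating the vectors and perturbing the copies at many different scales.

**Lemma 4.1** *For every system $V$ of $m$ vectors and every integer $t\ge D$, there is a generic system $V'$ of $2tm$ vectors with*

$$\alpha^*(V')\ge2t\,\alpha^*(V)\qquad\text{and}\qquad\alpha(V')\le2t\,\alpha(V)+2m(m+d).$$

**Proof.** Take unit vectors $\xi_1,\dots,\xi_t$, any $D$ of which are independent. By compactness, there is $\eta\in(0,1]$ such that every unit vector $u$ satisfies $|\langle u,\xi_r\rangle|\ge\eta$ for all but at most $d$ indices $r$.

For $F\subseteq[m]$, let $\pi_F$ be the orthogonal projection onto the span of $\{v_i:i\in F\}$. Expanding each $\pi_Fv_j$ in these vectors gives a constant $\kappa\ge1$ such that

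$$|\langle\pi_Fu,v_j\rangle|\le\kappa\max_{i\in F}|\langle u,v_i\rangle|\qquad\text{for all }u,F,j, \tag{5}$$

where an empty maximum is $0$. Fix a separating vector for each separable set of $V$. Choose $0<\varepsilon<\eta/\kappa$ so small that all of them still separate when the $v_i$ move by at most $2\varepsilon$. Let $V^0$ consist of the copies $v_i\pm\varepsilon^r\xi_r$, for $i\in[m]$ and $r\in[t]$.

We claim that every unit vector $u$ is nonnegative on at most $2t\,\alpha(V)+2m(m+d)$ copies. Call $r$ *good* if $|\langle u,\xi_r\rangle|\ge\eta$ and no number $|\langle u,v_i\rangle|$ lies in $[\eta\varepsilon^r/\kappa,\varepsilon^r]$. These intervals are disjoint, so at most $m+d$ indices are not good. Each of those accounts for at most $2m$ copies.

For a good $r$, put

$$F=\{i:|\langle u,v_i\rangle|<\eta\varepsilon^r/\kappa\},\qquad G=\{i:\langle u,v_i\rangle>\varepsilon^r\}.$$

Of the two copies $v_i\pm\varepsilon^r\xi_r$, the vector $u$ is nonnegative on both if $i\in G$, on exactly one if $i\in F$, and on neither otherwise. The vector $u'=u-\pi_Fu$ vanishes on $F$, and it is positive on $G$ by (5). Choose $g$ orthogonal to no $v_i$, and split $F$ into $F^+$ and $F^-$ by the sign of $\langle g,v_i\rangle$. For small $\delta>0$, the vector $u'\pm\delta g$ is positive on $G\cup F^\pm$. Hence $2|G|+|F|\le2\alpha(V)$, which proves the claim.

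Every system sufficiently close to $V^0$ satisfies the required bound on $\alpha$. Otherwise, a limit of unit separating vectors would contradict the claim. Let $V'$ be such a system that is generic and whose vectors are within $\varepsilon$ of those of $V^0$.

By the choice of $\varepsilon$, the original indices of any circuit of $V'$ form an inseparable set of $V$. So if $z$ is in the relaxation for $V$, assigning $z_i$ to every copy of $v_i$ gives a point of the relaxation for $V'$. This proves the bound on $\alpha^*$. $\square$

**Proof of Theorem 2.2.** By continuity and scaling, we may assume that $w$ is integral. Repeat each $v_i$ exactly $w_i$ times, obtaining a system $V$. Then $\alpha(V)=\alpha(w)$, and copying fractional solutions as above gives $\alpha^*(V)\ge\alpha^*(w)$. Apply (2) to the system $V'$ of Lemma 4.1, divide by $2t$, and let $t\to\infty$. Tightness was shown in Section 2.1. $\square$

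The same reduction applies to the outliers, since Lemma 4.1 gives $\tau^*(V')\le2t\,\tau^*(V)$ and $\tau(V')\ge2t\,\tau(V)-2m(m+d)$.

## 5 The number of outliers

It remains to prove the upper bounds in Theorem 2.3. By Section 4, we may assume that the system is generic and the weights are $1$. Fix $y\geq0$ satisfying (3) with $\sum_iy_i=\tau^*$.

### 5.1 Rounding with two thresholds

**Lemma 5.1** *Let $A,W\subseteq[m]$ be disjoint, and suppose that every circuit contained in $A\cup W$ has at most one element in $A$. Then $A\cup F$ is separable for some $F\subseteq W$ with $|F|\ge|W|/2$.*

**Proof.** If $A=\emptyset$, take the better of $\pm u$ for a generic $u$. Otherwise fix $a\in A$, and choose $u$ orthogonal to $v_a$ and to no other vector. Perturbing one of $\pm u$ shows that $F\cup\{a\}$ is separable for some $F\subseteq W$ with $|F|\ge|W|/2$.

Suppose that $A\cup F$ contains a circuit. This circuit meets $A$ in a single element $a'\ne a$. The cone $K$ generated by $\{v_i:i\in F\}$ is then full-dimensional and contains $-v_{a'}$, but it does not contain $-v_a$. Hence the segment between these two points meets a facet of $K$.

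By genericity, that facet is generated by $D-1$ vectors indexed by $F$. Together with $v_a$ and $v_{a'}$, they form an inseparable set of size $D+1$. This is a circuit with two elements in $A$, a contradiction. $\square$

We now couple two random thresholds, an idea used by Lovász for covers of multipartite hypergraphs (see [2]). Choose $\theta$ uniformly in $(0,\frac1{d+2})$ and put $\theta'=(1-2\theta)/d$, which is uniform in $(\frac1{d+2},\frac1d)$. Let

$$A=\{i:y_i<\theta\},\qquad W=\{i:\theta\le y_i\le\theta'\}.$$

A circuit in $A\cup W$ with at least two elements in $A$ would have $y$-sum less than $2\theta+d\theta'=1$. Thus Lemma 5.1 applies and gives

$$\tau\le\tfrac12\,|\{i:y_i\ge\theta\}|+\tfrac12\,|\{i:y_i>\theta'\}|.$$

Taking expectations, we get $\tau\le\sum_i\psi(y_i)$. Here $\psi$ interpolates linearly between $\psi(0)=0$, $\psi(\frac1{d+2})=\frac12$, and $\psi(\frac1d)=1$, and is constant afterwards. Since $\psi(s)\le\max\{d,\frac{d+2}2\}\,s$, the first upper bound of Theorem 2.3 follows.

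### 5.2 Large dimensions

The last bound uses the sampling method of Clarkson and Shor [7]; see [13] for related counts on balls containing many points. We make no attempt to optimize the constants. Put $L=10^8$, $\beta=1/(4L)$, and $k=\lceil3d/4\rceil\le d$.

**Lemma 5.2** *Let $A,W\subseteq[m]$ be disjoint, and suppose that $A\cup I$ is separable for every $I\subseteq W$ with $|I|\le k$. Then $A\cup F$ is separable for some $F\subseteq W$ with $|F|\ge\beta|W|$.*

**Proof.** Let $M=Ld$. If $|W|<2M$, any $\min\{k,|W|\}$ elements of $W$ will do. Assume that $|W|\ge2M$ and that the conclusion fails. For each $k$-set $I\subseteq W$, fix a vector $u_I$ that is positive on $A\cup I$ and orthogonal to no $v_i$. It is positive on fewer than $\beta|W|$ elements of $W$.

For a uniformly random $M$-set $U$ with $I\subseteq U\subseteq W$, the vector $u_I$ is negative on $U\setminus I$ with probability at least $(1-2\beta)^M\ge2^{-d}$. By averaging, there is an $M$-set $U$ for which the arrangement $\{v_i^\perp:i\in U\}$ has at least

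$$2^{-d}\binom Mk\ge2^{-d}L^{3d/4}$$

cells with exactly $k$ positive signs. Each of these cells has an extreme ray with $d$ zero signs and at most $k$ positive signs, and each ray borders $2^d$ cells. So there are at least $4^{-d}L^{3d/4}$ such rays.

Keep each element of $U$ independently with probability $1/2$, obtaining $U'$. Say that a ray *survives* if its zeros are all kept and its positives are all discarded. This happens with probability at least $4^{-d}$. If $|U'|\le d$, at most two rays survive. Otherwise the surviving rays are extreme rays of the pointed cone $\{u:\langle u,v_i\rangle\le0,\ i\in U'\}$.

By the Upper Bound Theorem [17, Chapter 8], a polytope of dimension at most $d$ with at most $M$ facets has at most $2\binom M{\lfloor d/2\rfloor}\le2(6L)^{d/2}$ vertices. Applying this to a section of the cone gives $16^{-d}L^{3d/4}\le2(6L)^{d/2}$. Hence $L^{1/4}\le32\sqrt6<100$, a contradiction. $\square$

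Put $n=d+2$ and

$$A=\{i:y_i<\tfrac1{2n}\},\qquad W=\{i:\tfrac1{2n}\le y_i\le\tfrac7{6n}\}.$$

A circuit in $A\cup W$ with at most $k$ elements in $W$ would have $y$-sum at most $\frac12+\frac{2k}{3n}<1$, so Lemma 5.2 applies. The set $\{i:y_i<1/n\}$ contains no circuit either. Therefore

$$\tau\le(1-\beta)|W|+|\{i:y_i>\tfrac7{6n}\}|\qquad\text{and}\qquad\tau\le|\{i:y_i\ge\tfrac1n\}|.$$

In the average of these two bounds, index $i$ contributes $0$, $(1-\beta)/2$, $1-\beta/2$, or $1$, according as $ny_i$ lies in $[0,\frac12)$, $[\frac12,1)$, $[1,\frac76]$, or $(\frac76,\infty)$. In each case the contribution is at most $(1-\beta/2)ny_i$. This completes the proof of Theorem 2.3, with $c=\beta/2$. $\square$

## 6 Concluding remarks

Following Goemans [10], define the strength of a valid inequality $w^\top z\le b$, with $w\ge0$ and $b>0$, as $\alpha^*(w)/b$. Theorem 2.2 shows that no such inequality in dimension $d$ has strength above $2(d+1)/(d+2)$. Proposition 2.4 shows that facet-inducing $\mathcal N$-inequalities approach this value. In this worst-case sense, the family introduced in [8] is as strong as any family of valid inequalities.

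We have not determined $\gamma_d$ for $d\ge3$. Theorem 2.3 rules out $\gamma_d=d$ for large $d$, and it remains open whether $\gamma_d=(d+2)/2$ in every dimension.
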